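\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bx}{\boldsymbol{x}}

\title{Elliptic-Curve-based Rank-1 Lattices:\\ Square-Root Cancellation in Every Cyclic Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise distances of a rank-1 lattice with $n$ points in dimension $d$ are governed by the Fourier coefficients of its generating vector. For a general $n$ that is polynomial in $d$, probabilistic methods make these coefficients $O(\sqrt{d\log n})$. Algebraic constructions reach the optimal order $\sqrt d$, but only for special pairs $(n,d)$. We prove that the order $\sqrt d$ is attainable for all $n\le d^{A}$, with a constant depending only on $A$, and that it is unattainable when $n$ grows faster than every power of $d$. In particular, every cyclic group $\Z_n$, including those of prime order, contains Salem sets of every size between $n^{\varepsilon}$ and $n^{1-\varepsilon}$, with no logarithmic loss. The generating vector consists of discrete logarithms of points on an elliptic curve over an extension field. As a consequence, for primes $(70d)^{3/2}\le n\le d^A$, the largest minimum toroidal distance of a rank-1 lattice is $d/4-\Theta(\sqrt d)$ in the $l_1$-norm and $\sqrt{d/12}-\Theta(1)$ in the $l_2$-norm. We also obtain Fourier-structured point sets on the sphere, of any polynomial size, whose mutual coherence is within a constant factor of the Welch bound.
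\end{abstract}

\section{Introduction}

Rank-1 lattices are among the simplest point sets used in quasi-Monte Carlo (QMC) integration~\cite{DKS}. One generating vector $\bz\in\Z_n^d$ determines all $n$ points, and it is usually chosen by computer search~\cite{Korobov}. In machine learning the dimension $d$ is large and $n$ is at most a small power of $d$. The classical error bounds, which fix $d$ and let $n$ grow, say little in this regime.

Lyu, Yuan and Tsang~\cite{LYT} judge such lattices by their minimum toroidal distance. For prime $n$ they bound it by the average distance, which is about $d/4$ in the $l_1$-norm and at most about $\sqrt{d/12}$ in the $l_2$-norm. They take $\{\bz,-\bz\}$ to be a multiplicative subgroup modulo $n$ and show that the bound is attained when $n=2d+1$. Subgroups also give them point sets on the sphere with bounded mutual coherence. Later work~\cite{Lyu26} studies subgroup lattices in fixed dimension. It remains to ask how close any rank-1 lattice can come to the average distance when $n$ is larger, and how small the coherence can be.

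Both questions lead to the quantity
\begin{align}\label{eq:M}
M(\bz):=\max_{k\in\Z_n\setminus\{0\}}|S_{\bz}(k)|,\qquad
S_{\bz}(k):=\sum_{j=1}^d\cos\frac{2\pi k z_j}{n}.
\end{align}
Parseval's identity gives $M(\bz)\ge\sqrt d/2$ when $n\ge4d$. A set whose nonzero Fourier coefficients are at most a constant times the square root of its size is called a \emph{Salem set}~\cite{IR}. The estimate for random sets misses this by a factor $\sqrt{\log n}$~\cite{Babai,Chen}. Spencer's theorem~\cite{Spencer} lowers the factor to $\sqrt{\log(n/d)}$, which has the same order once $n\ge d^{1+\varepsilon}$. Explicit thin sets for arbitrary moduli~\cite{AIKPS} do not improve on the random bound.

The known Salem sets are algebraic. Examples come from lines in the multiplicative group of an extension field~\cite{Katz,Li} and from curves in their Jacobians~\cite{FFK}. Andersson~\cite{Andersson} used the former to remove the logarithm in a power sum problem of Montgomery, where the modulus may be chosen freely. In all these examples the construction dictates the order of the group. To our knowledge, the logarithm had not been removed for a prescribed modulus and a prescribed size, for instance for an arbitrary prime $n$ and $d=\lfloor n^{1/10}\rfloor$. Table~\ref{tab} lists the available guarantees.

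\begin{table}[t]
\centering
\caption{Upper bounds on $M(\bz)$ for $4d\le n\le d^A$. The lower bound is $\sqrt d/2$.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Method & Restriction & Bound\\
\midrule
Subgroup~\cite{LYT,BGK} & $n$ prime, $2d\mid n-1$ & $\sqrt n/2$, and $O_A(d^{1-\delta(A)})$\\
Line in $\F_{q^s}^\times$~\cite{Katz} & $d=q$, $n\mid q^s-1$ & $(s-1)\sqrt d$\\
Random choice~\cite{Babai} & none & $O(\sqrt{d\log n})$\\
Discrepancy theory~\cite{Spencer} & none & $O(\sqrt{d\log(n/d)})$\\
Elliptic curve (Theorem~\ref{thm:main}) & none & $O_A(\sqrt d)$\\
\bottomrule
\end{tabular}
\end{table}

We separate the choice of $n$ from the choice of $d$. A prime $q\approx2d$ fixes the dimension. Over an extension of $\F_q$ of bounded degree there is an elliptic curve whose group of points maps onto $\Z_n$, whatever $n$ is. We keep the points whose $x$-coordinate is a value of a fixed polynomial on $\F_q$. They are parametrized by a curve of bounded genus over $\F_q$, so Weil's theorem bounds all Fourier coefficients at once. This avoids the union bound that produces the logarithm.

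The paper makes the following contributions.
\begin{itemize}
\item For all $n\le d^A$ we construct $\bz\in\Z_n^d$ with $M(\bz)=O(A4^A\sqrt d)$. For $n^\varepsilon\le d\le n^{1-\varepsilon}$ we obtain $O_\varepsilon(\sqrt d)$ with distinct entries, and hence Salem sets of every such size in every cyclic group.
\item We determine the order of the gap between the average distance and the best minimum distance of a rank-1 lattice, in both norms, for all primes $(70d)^{3/2}\le n\le d^A$.
\item We show that polynomial growth of $n$ is also necessary for these bounds.
\item We construct $2n$ Fourier-structured points on $\mathbb S^{2m-1}$ with coherence $O_A(m^{-1/2})$ for all $n\le m^A$.
\end{itemize}

\section{Background}

Section~\ref{sec:lattice} relates toroidal distances to Fourier coefficients. Section~\ref{sec:curves} states the two results on curves that the construction uses.

\subsection{The Lattice and Its Distances}\label{sec:lattice}

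The rank-1 lattice generated by $\bz\in\Z_n^d$ has the points $\bx_k=(k\bz\bmod n)/n$ for $k\in\Z_n$. We call $\bz$ \emph{non-degenerate} if the $2d$ residues $\pm z_j$ are distinct. This is slightly stronger than the condition used in~\cite{LYT}. In that case $2S_{\bz}$ is the Fourier transform of the set $\{\bz,-\bz\}$.

Let $\|t\|$ be the distance from $t\in\mathbb R$ to the nearest integer, and put $\|\bx\|_{T_p}=(\sum_j\|x_j\|^p)^{1/p}$. The pairwise toroidal distances of the lattice are the numbers $\|\bx_k\|_{T_p}$ with $k\ne0$. The Fourier series of $\|t\|$ and $\|t\|^2$ give
\begin{align}
\frac d4-\|\bx_k\|_{T_1}&=\frac2{\pi^2}\sum_{h\ge1,\ h\text{ odd}}\frac{S_{\bz}(hk)}{h^2},\label{eq:T1}\\
\frac d{12}-\|\bx_k\|_{T_2}^2&=\frac1{\pi^2}\sum_{h\ge1}(-1)^{h+1}\frac{S_{\bz}(hk)}{h^2}.\label{eq:T2}
\end{align}
We denote the best possible minimum distance by
\[
\delta_p(n,d):=\max_{\bz\in\Z_n^d}\ \min_{k\ne0}\|\bx_k\|_{T_p}.
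\]
For a prime $n\ge2d+1$, the averaging argument of~\cite[Theorem 2]{LYT} gives $\delta_1\le\frac{(n+1)d}{4n}$ and $\delta_2^2\le\frac{(n+1)d}{12n}$.

\subsection{Curves over Finite Fields}\label{sec:curves}

\begin{fact}[R\"uck~\cite{Ruck}, Voloch~\cite{Voloch}]\label{fact:order}
Let $Q$ be a prime power, and let $a$ be an integer coprime to $Q$ with $|a|\le2\sqrt Q$. Then there is an elliptic curve $E$ over $\F_Q$ such that $E(\F_Q)$ is cyclic of order $Q+1-a$.
\end{fact}

Let $B$ be an abelian variety over $\F_q$. Its \emph{Lang isogeny} $b\mapsto\mathrm{Frob}(b)-b$ is an \'etale Galois cover of $B$ with group $B(\F_q)$. The Frobenius element at a rational point $b$ is $b$ itself~\cite[Chapter VI]{Serre}. Weil's Riemann hypothesis for unramified abelian $L$-functions~\cite{Weil}, \cite[Chapter 9]{Rosen} therefore gives the following.

\begin{fact}[Lang, Weil]\label{fact:weil}
Let $C$ be a smooth projective geometrically irreducible curve of genus $\gamma$ over $\F_q$, and let $\iota:C\to B$ be a morphism over $\F_q$. Suppose that the pullback of the Lang isogeny to $C$ is geometrically connected. Then every nontrivial character $\chi$ of $B(\F_q)$ satisfies
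\[
\Big|\sum_{P\in C(\F_q)}\chi(\iota(P))\Big|\le(2\gamma-2)\sqrt q.
\]
\end{fact}

\section{Elliptic-Curve-based Rank-1 Lattice}

We first describe the generating vector and then determine how regular the resulting lattice is. All proofs are in the appendix.

\subsection{Construction of the Generating Vector}\label{sec:construction}

Fix $n\ge2$, an odd prime $q$, and an integer $s\ge2$ with $Q:=q^s\ge n^2$. The orders allowed by Fact~\ref{fact:order} range over an interval of length $4\sqrt Q\ge4n$. This lets us choose an elliptic curve and a surjective homomorphism
\begin{align}\label{eq:E}
E:\ y^2=g(x),\qquad\lambda:E(\F_Q)\to\Z_n,
\end{align}
where $g\in\F_Q[x]$ is a monic squarefree cubic. The map $\lambda$ is a discrete logarithm reduced modulo $n$.

For a polynomial $h$ over $\F_Q$, let $h_i$ be the polynomial obtained by raising every coefficient to the power $q^i$. Fix an odd positive integer $R$. We call $f\in\F_Q[u]$ \emph{admissible} if it has degree $R$ and
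\begin{align}\label{eq:norm}
\mathcal N(u):=\prod_{i=0}^{s-1}g_i(f_i(u))\in\F_q[u]
\end{align}
is squarefree.

Let $U$ be the set of $u\in\F_q$ for which $g(f(u))$ is a nonzero square in $\F_Q$. The generating vector is
\begin{align}\label{eq:z}
\bz=\Big[\lambda\big(f(u),\sqrt{g(f(u))}\,\big)\Big]_{u\in U}.
\end{align}
Choosing the other square root changes the sign of one entry. This affects neither $S_{\bz}$ nor any distance.

\begin{theorem}\label{thm:construction}
Let $n,q,s,R$ be as above, with $q>18Rs^2$. Then $E$ and $\lambda$ as in Eq.~\eqref{eq:E} exist. A uniformly random polynomial of degree at most $R$ over $\F_Q$ is admissible with probability at least $1-18Rs^2/q$. For every admissible $f$, the vector in Eq.~\eqref{eq:z} satisfies
\[
\big|\,2|U|-q\,\big|\le3Rs\sqrt q,\qquad M(\bz)\le3Rs\,2^{s-2}\sqrt q.
\]
\end{theorem}

Several ingredients have earlier sources. Replacing a multiplicative group by an elliptic curve in order to vary the group order goes back to Lenstra~\cite{Lenstra}. Points with $x$-coordinate in a subfield form the factor bases of Gaudry~\cite{Gaudry} and Diem~\cite{Diem}. For $R=1$, the character sum in Theorem~\ref{thm:construction} is an elliptic analogue of Katz's~\cite{Katz}.

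The choice $R=1$ suffices if repeated entries are allowed. Otherwise we must remove about $d^2/n$ repetitions, and this number exceeds the permitted error $\sqrt d$ when $d>n^{2/3}$. We therefore take $f$ at random, of large but bounded degree, in the spirit of Bukh's random algebraic method~\cite{Bukh}. Weil's theorem controls the whole vector, and the limited independence of the values of $f$ controls the part that is removed. This gives our main result.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for all integers $n,d\ge2$ and real $A\ge1$ with $n\le d^A$, some $\bz\in\Z_n^d$ satisfies
\[
M(\bz)\le C\,A\,4^A\sqrt d.
\]
\item[(b)] For every $\varepsilon\in(0,\frac12]$ there is a constant $C_\varepsilon$ such that, whenever $n^\varepsilon\le d\le n^{1-\varepsilon}$ and $n\ge2d+1$, some non-degenerate $\bz\in\Z_n^d$ satisfies
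\[
M(\bz)\le C_\varepsilon\sqrt d.
\]
\end{enumerate}
\end{theorem}

For large $n$, apply part (b) with $\varepsilon/2$ and take the set $\{\bz,-\bz\}$, adjoining $0$ if an odd size is wanted. Bounded $n$ only affects the constant. We obtain the following statement.

\begin{corollary}\label{cor:salem}
For every $\varepsilon>0$, every $n$, and every integer $m$ with $n^\varepsilon\le m\le n^{1-\varepsilon}$, there is a set $\Lambda\subset\Z_n$ with exactly $m$ elements such that
\[
\max_{k\ne0}\Big|\sum_{a\in\Lambda}e^{2\pi ika/n}\Big|=O_\varepsilon(\sqrt m).
\]
\end{corollary}

For fixed $\varepsilon$ the field size $Q$ is polynomial in $n$. Thus $E$ and $\lambda$ can be found by enumeration, and $M(\bz)$ can be checked with one Fourier transform. The construction runs in expected polynomial time, although it is not a closed formula.

\subsection{Regular Property of the Lattice}

The subgroup lattice with $n=2d+1$ is equidistant~\cite[Corollary 1]{LYT}. The next theorem shows that a lattice of any polynomial prime size can be equidistant in the $l_2$-norm up to an additive constant.

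\begin{theorem}\label{thm:distance}
Suppose $n$ is prime and $2d+1\le n\le d^A$. There is a rank-1 lattice with $n$ points in dimension $d$ such that, for all $i\ne j$,
\begin{align*}
\|\bx_i-\bx_j\|_{T_1}=\frac d4+O_A(\sqrt d),\qquad
\|\bx_i-\bx_j\|_{T_2}=\sqrt{\frac d{12}}+O_A(1).
\end{align*}
If $n\ge d^{1+\eta}$ with $\eta>0$, the generating vector can be taken non-degenerate, with constants that also depend on $\eta$.
\end{theorem}

For the converse we use the moment method of Welch~\cite{Welch} and Sidelnikov~\cite{Sidelnikov}. The $l_2$-norm needs one more step, because the coefficients in Eq.~\eqref{eq:T2} alternate in sign.

\begin{theorem}\label{thm:converse}
Let $1\le r\le d$ be integers, and let $n\ge(70d)^{r+1/2}$ be odd. Every $\bz\in\Z_n^d$ satisfies
\[
M(\bz)\ge\frac{\sqrt{rd}}6,\qquad
\min_{k\ne0}\|\bx_k\|_{T_1}\le\frac d4-\frac{\sqrt{rd}}{27},\qquad
\min_{k\ne0}\|\bx_k\|_{T_2}\le\sqrt{\frac d{12}}-\frac{\sqrt r}{63}.
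\]
The first two inequalities also hold for even $n$.
\end{theorem}

Hence, as $d\to\infty$, the bound $M(\bz)=O(\sqrt d)$ is attainable if and only if $\log n/\log d$ stays bounded. Theorems~\ref{thm:distance} and~\ref{thm:converse} together give the corresponding statement for distances.

\begin{corollary}\label{cor:optimal}
For primes $n$ with $(70d)^{3/2}\le n\le d^A$,
\[
\delta_1(n,d)=\frac d4-\Theta_A(\sqrt d),\qquad
\delta_2(n,d)=\sqrt{\frac d{12}}-\Theta_A(1).
\]
The same estimates hold for the maximum over non-degenerate vectors. If instead $d\to\infty$ and $\log n/\log d\to\infty$, then both $(d/4-\delta_1)/\sqrt d$ and $\sqrt{d/12}-\delta_2$ tend to infinity.
\end{corollary}

\section{QMC on the Sphere}

For a list $\Lambda=(a_1,\dots,a_m)$ of residues modulo $n$, let $F_\Lambda\in\mathbb C^{m\times n}$ have entries $e^{2\pi ia_jk/n}$. The spherical feature maps of~\cite{Lyu17,LYT} use the $2n$ columns of
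\[
\boldsymbol V=\frac1{\sqrt m}
\begin{bmatrix}\operatorname{Re}F_\Lambda&-\operatorname{Im}F_\Lambda\\
\operatorname{Im}F_\Lambda&\operatorname{Re}F_\Lambda\end{bmatrix}.
\]
These columns lie on $\mathbb S^{2m-1}$, and products with $\boldsymbol V$ can be computed by a fast Fourier transform. The mutual coherence $\mu(\boldsymbol V)$ is the largest absolute inner product of two distinct columns.

For subgroups, \cite{LYT} proves $\mu\le\sqrt n/m$, and $\mu=O(m^{-1/2}n^{1/6}\log^{1/6}m)$ when $m\le n^{2/3}$. Both bounds are trivial once $n\ge m^3$. For $n\ge2m$, the Welch bound~\cite{Welch} shows that any $2n$ points on $\mathbb S^{2m-1}$ have coherence at least $1/(2\sqrt m)$. The Fourier structure costs only a constant factor over this bound.

\begin{theorem}\label{thm:sphere}
For all $m\ge4$ and $2\le n\le m^A$, there is a list $\Lambda$ with $\mu(\boldsymbol V)=O_A(m^{-1/2})$. If $n\ge m^{1+\eta}$ with $\eta>0$, its entries can be taken distinct, with a constant that also depends on $\eta$.
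\end{theorem}

\section{Conclusion}

Square-root cancellation is possible in $\Z_n$ exactly when $n$ is at most polynomial in the number of terms, regardless of the arithmetic of $n$. This gives the order of the second term in the optimal minimum distance of a rank-1 lattice, and the order of the optimal coherence of Fourier-structured points on the sphere.

Three questions remain open here. Our constant is exponential in $A$, while the lower bound grows like $\sqrt A$, so the gain over a random choice is asymptotic. We obtain distinct entries only for $d\le n^{1-\varepsilon}$. For $n<(70d)^{3/2}$, Theorem~\ref{thm:distance} holds, but we do not prove that its minimum distance has an optimal second term.

\newpage
\appendix

\noindent\textbf{Organization:} Section~\ref{app:1} proves the character sum estimate. Section~\ref{app:2} adjusts the dimension and removes repeated entries. Sections~\ref{app:3} and~\ref{app:4} prove the two bounds on distances, and Section~\ref{app:5} treats the sphere.

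\section{Proof of Theorem~\ref{thm:construction}}\label{app:1}

\begin{proof}
Let $K$ be an algebraic closure of $\F_q$, and fix a basis $\omega_1,\dots,\omega_s$ of $\F_Q$ over $\F_q$. Since $\F_Q/\F_q$ is separable, the matrix $(\omega_l^{q^i})_{0\le i<s,\,1\le l\le s}$ is invertible.

\medskip\noindent\textbf{Step 1: the elliptic curve.}
The interval $[Q+1-2\sqrt Q,\,Q+1+2\sqrt Q]$ contains two consecutive multiples of $n$. Write them as $Q+1-a$ and $Q+1-a'$. If $q\mid n$, then $a\equiv1\pmod q$. If $q\nmid n$, then $a-a'=\pm n$ shows that $q$ does not divide both $a$ and $a'$. In either case Fact~\ref{fact:order} gives a curve $E$ whose group of points is cyclic of order divisible by $n$. So $\lambda$ exists. As $q$ is odd, $E$ has a model $y^2=g(x)$.

\medskip\noindent\textbf{Step 2: admissible polynomials.}
Expand the coefficients of $f$ in the basis $(\omega_l)$. This gives $s(R+1)$ variables ranging over $\F_q$. The coefficients of $f_0,\dots,f_{s-1}$ are obtained from these variables by an invertible linear substitution over $K$.

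Let $\Delta$ be the product of the leading coefficients of the $f_i$ and the discriminant of $\mathcal N$, taken in degree $3Rs$. If $\Delta\ne0$, then $f$ is admissible. As a polynomial in our variables, $\Delta$ has degree at most $s+3s(6Rs-2)\le18Rs^2$.

To see that $\Delta$ is not the zero polynomial, we may choose the $f_i\in K[u]$ independently. Take $f_i=(u-\alpha_i)^R+\beta_i$ with $g_i(\beta_i)\ne0$. Since $q\nmid R$, each $g_i(f_i(u))$ has $3R$ distinct roots. Suitable shifts $\alpha_i$ make the $s$ sets of roots disjoint. The Schwartz--Zippel lemma now gives $\Pr(\Delta=0)\le18Rs^2/q$.

\medskip\noindent\textbf{Step 3: the size of $U$.}
From now on $f$ is admissible. Put $G_i(u)=g_i(f_i(u))$. For $u\in\F_q$ we have $G_i(u)=G_0(u)^{q^i}$. Since $G_0$ and $G_1$ are coprime, it follows that $G_0(u)\ne0$. Moreover, $G_0(u)$ is a square in $\F_Q$ exactly when its norm $\mathcal N(u)$ is a square in $\F_q$. Weil's bound for the Legendre symbol of a squarefree polynomial gives
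\[
\big|\,2|U|-q\,\big|=\Big|\sum_{u\in\F_q}\Big(\frac{\mathcal N(u)}q\Big)\Big|\le(3Rs-1)\sqrt q.
\]

\medskip\noindent\textbf{Step 4: a curve over $\F_q$.}
Let $B$ be the Weil restriction of $E$ from $\F_Q$ to $\F_q$. It is an abelian variety with $B(\F_q)=E(\F_Q)$. Over $K$ it is the product of the curves $E_i:y^2=g_i(x)$ for $0\le i<s$.

In the equation $y^2=g(f(u))$, expand $y$ in the basis $(\omega_l)$ and keep $u$ as a single coordinate. Comparing coefficients of the $\omega_l$ defines an affine variety $C^\circ$ over $\F_q$ with
\[
C^\circ(\F_q)=\{(u,y)\in\F_q\times\F_Q:\ y^2=g(f(u))\}.
\]
The rule $(u,y)\mapsto(f(u),y)$ defines a morphism $\iota:C^\circ\to B$ over $\F_q$. Over $K$, a linear change of coordinates turns these into
\[
C^\circ:\ y_i^2=G_i(u)\quad(0\le i<s),\qquad\iota=\big((f_i(u),y_i)\big)_{0\le i<s}.
\]

The $G_i$ are nonconstant, squarefree and pairwise coprime. Hence $C^\circ$ is smooth by the Jacobian criterion. The $G_i$ are also independent modulo squares in $K(u)$, so $C^\circ$ is a geometrically irreducible curve. Let $C$ be its smooth completion. Since $B$ is projective, $\iota$ extends to $C$.

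Over $K$, the map $u:C\to\mathbb P^1$ is a tame Galois cover with group $(\Z/2)^s$. Its branch points are the $3Rs$ roots of $\mathcal N$ and, because $3R$ is odd, the point $\infty$. Tame inertia groups are cyclic, so each nontrivial one has order $2$. Thus $C$ has $2^{s-1}$ geometric points at infinity. The Riemann--Hurwitz formula gives
\begin{align}\label{eq:genus}
2\gamma-2=-2\cdot2^s+(3Rs+1)2^{s-1}=3(Rs-1)2^{s-1}.
\end{align}

\medskip\noindent\textbf{Step 5: connectedness.}
We work over $K$ and claim that every connected finite \'etale cover of $B$ has a connected pullback to $C$. The fundamental group of $\prod_iE_i$ is the product of the fundamental groups~\cite[X.1.7]{SGA}. Every such cover is therefore dominated by a product of connected \'etale covers $\widetilde E_i\to E_i$. It suffices to treat such a product. After a choice of origin, each $\widetilde E_i\to E_i$ is a separable isogeny of elliptic curves. Let $\nu_i$ be its degree.

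The extension $K(\widetilde E_i)/K(x)$ is Galois of degree $2\nu_i$. Its group is generated by $-1$ and the translations by the kernel of the isogeny. It is ramified only over $\infty$ and the roots of $g_i$, with index $2$.

Embed $K(x)$ in $K(u)$ by $x=f_i(u)$, and extend this to an embedding of $K(\widetilde E_i)$ in an algebraic closure of $K(C)$ with $y\mapsto y_i$. The extension $K(u)/K(x)$ has degree $R$ and is totally ramified at $\infty$. So $K(\widetilde E_i)\cap K(u)$ is totally ramified over $K(x)$ at $\infty$, and its degree divides both $R$ and $2$. As $R$ is odd, this intersection is $K(x)$. It follows that
\[
L_i:=K(\widetilde E_i)\,K(u)
\]
is Galois of degree $2\nu_i$ over $K(u)$. It is tamely ramified, and only over $\infty$ and the roots of $G_i$.

The sets of roots of the $G_i$ are disjoint. Hence the intersection of $L_i$ with the compositum of the other $L_j$ is unramified away from $\infty$ and tame at $\infty$. If its degree over $K(u)$ is $t$, Riemann--Hurwitz gives $-2\le-2t+(t-1)$, so $t=1$. The Galois extensions $L_i$ are therefore linearly disjoint over $K(u)$. Their compositum has degree $\prod_i2\nu_i$ over $K(u)$, and degree $\prod_i\nu_i$ over $K(C)$.

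This compositum is the function field of one component of the pullback of $\prod_i\widetilde E_i$. The whole pullback also has degree $\prod_i\nu_i$ over $C$, so it is connected. This proves the claim.

\medskip\noindent\textbf{Step 6: the character sum.}
For $k\ne0$, the character $\chi(P)=e^{2\pi ik\lambda(P)/n}$ of $B(\F_q)$ is nontrivial, because $\lambda$ is onto. By Step 3, $C^\circ(\F_q)$ consists of two points over each $u\in U$, and $\iota$ maps them to opposite points of $E$. Therefore
\[
\sum_{P\in C^\circ(\F_q)}\chi(\iota(P))=2S_{\bz}(k).
\]
By Step 5 we may apply Fact~\ref{fact:weil}. Using Eq.~\eqref{eq:genus} and allowing for the points at infinity, we get
\[
2|S_{\bz}(k)|\le3(Rs-1)2^{s-1}\sqrt q+2^{s-1}\le3Rs\,2^{s-1}\sqrt q.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:2}

We use two standard facts. First, by the prime number theorem with its classical error term, every sufficiently large $d$ admits a prime $q$ with
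\begin{align}\label{eq:q}
d<2d-\frac d{\log d}\le q\le2d.
\end{align}
Second, take a sum of $t$ samples from a finite population in $[-1,1]$, drawn with or without replacement. By Hoeffding's inequality~\cite{Hoeffding}, it differs from its mean by more than $\sqrt{2t\log(4n)}$ with probability at most $1/(2n)$.

\begin{proof}[Proof of part (a)]
Put $s=\lceil2A\rceil$. If $d$ is bounded or $d\le18s^2$, the trivial estimate $M(\bz)\le d$ suffices. Otherwise choose $q$ by Eq.~\eqref{eq:q}. Then $q>18s^2$ and $q^s\ge n^2$. Theorem~\ref{thm:construction} with $R=1$ gives a vector $\bz'$ of length $d'=q/2+O(A\sqrt d)$ with $M(\bz')=O(A4^A\sqrt d)$.

If $d'>d$, delete $d'-d=O(A\sqrt d)$ entries. Each deletion changes $M$ by at most $1$.

If $d'<d$, append $t=d-d'=O(Ad/\log d)$ independent uniform elements of $\Z_n$. For each $k\ne0$ their contribution to $S_{\bz}(k)$ has mean zero. With probability at least $1/2$, all these contributions have absolute value at most $\sqrt{2t\log(4n)}=O(A\sqrt d)$.
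\end{proof}

\begin{proof}[Proof of part (b)]
Implied constants may now depend on $\varepsilon$. We may assume that $n$ is large in terms of $\varepsilon$, since for bounded $n$ any non-degenerate vector will do. Put
\[
J=\lceil1/\varepsilon\rceil,\qquad r=s=\lceil2/\varepsilon\rceil,\qquad R=2rJ+1.
\]
Choose $q$ by Eq.~\eqref{eq:q}, so that $Q=q^s\ge n^2$. Take $E$ and $\lambda$ from Theorem~\ref{thm:construction}, and let $N=|E(\F_Q)|\le2Q$.

Let $f$ be a uniformly random polynomial of degree at most $R$ over $\F_Q$. By interpolation, any $R+1$ of the values $f(u)$, $u\in\F_q$, are independent and uniform in $\F_Q$. Let $\bz'$ be the vector in Eq.~\eqref{eq:z}. It is defined whether or not $f$ is admissible.

\medskip\noindent\textbf{Step 1: multiplicities.}
A \emph{class} is a set $c=\{a,-a\}\subset\Z_n$. It is \emph{proper} if $a\ne-a$. At most two classes are not proper. Put $w_c(k)=\cos(2\pi ka/n)$. Since the sum of $\cos(2\pi ka/n)$ over all $a\in\Z_n$ vanishes for $k\ne0$,
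\begin{align}\label{eq:proper}
\Big|\sum_{c\text{ proper}}w_c(k)\Big|\le1\qquad(k\ne0).
\end{align}

Let $X_c$ be the set of $x$-coordinates of points $(x,y)\in E(\F_Q)$ with $y\ne0$ and $\lambda(x,y)\in c$. These sets are disjoint. Each fibre of $\lambda$ has $N/n$ elements, so $|X_c|\le N/n$, with equality when $c$ is proper. Put
\[
m_c=|\{u\in\F_q:f(u)\in X_c\}|,\qquad
\theta=\frac{qN}{nQ}\le\frac{4d}n\le4n^{-\varepsilon}.
\]
Then $S_{\bz'}(k)=\sum_cm_cw_c(k)$. For $j\le R+1$ we have $\mathbb E\binom{m_c}j\le\theta^j$. Hence
\[
\Pr\big(\max_cm_c>J\big)\le n\theta^{J+1}=o(1),\qquad
\mathbb E\sum_c(m_c-1)_+\le n\theta^2\le16dn^{-\varepsilon}.
\]
By Markov's inequality, with probability $1-o(1)$,
\begin{align}\label{eq:few}
\max_cm_c\le J,\qquad\sum_c(m_c-1)_+\le\frac d{\log d}.
\end{align}

\medskip\noindent\textbf{Step 2: the Fourier transform of the repetitions.}
Define
\[
\psi(m)=\sum_{j=2}^J(-1)^j\binom mj,\qquad D(k)=\sum_c\psi(m_c)w_c(k).
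\]
The binomial theorem gives $\psi(m)=(m-1)_+$ for integers $0\le m\le J$.

Fix $k\ne0$. The variable $D(k)^{2r}$ is a sum of terms that each depend on at most $2rJ$ values of $f$. Its expectation is therefore unchanged if all $q$ values are made independent.

In that model, the counts $m_c$ and the number of values outside $\bigcup_cX_c$ are multinomial. They have the law of independent Poisson variables with the same means, conditioned to have sum $q$. The conditioning event has probability $e^{-q}q^q/q!\ge1/(3\sqrt q)$. Thus
\begin{align}\label{eq:poisson}
\mathbb E\,D(k)^{2r}\le3\sqrt q\;\mathbb E\,D^*(k)^{2r},\qquad
D^*(k):=\sum_c\psi(m_c^*)w_c(k).
\end{align}
Here the $m_c^*$ are independent Poisson variables. Their means are at most $\theta\le1$, and equal $\theta$ when $c$ is proper.

The polynomial $\psi$ vanishes at $0$ and $1$, so $\mathbb E|\psi(m_c^*)|^j=O(\theta^2)$ for $1\le j\le2r$. The mean of $\psi(m_c^*)$ is the same for all proper classes, so Eq.~\eqref{eq:proper} gives $\mathbb ED^*(k)=O(1)$.

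Now expand the $2r$-th central moment of $D^*(k)$. By independence, a term survives only if each class in it occurs at least twice. The terms with exactly $j$ distinct classes contribute $O((n\theta^2)^j)$, and $j\le r$. Therefore
\[
\mathbb E\,D^*(k)^{2r}=O\big((1+d^2/n)^r\big).
\]
By Eq.~\eqref{eq:poisson} and Markov's inequality,
\[
\Pr\big(|D(k)|>\sqrt d\big)=O\Big(\sqrt q\,\Big(\frac1d+\frac dn\Big)^r\Big)
=O(n^{1/2-\varepsilon r})=O(n^{-3/2}).
\]
So with probability $1-o(1)$ we have $|D(k)|\le\sqrt d$ for every $k\ne0$.

\medskip\noindent\textbf{Step 3: the final vector.}
By Theorem~\ref{thm:construction}, $f$ is admissible with probability $1-o(1)$. Fix an admissible $f$ satisfying Eq.~\eqref{eq:few} and the conclusion of Step 2. Let $\mathcal C$ be the set of proper classes with $m_c\ge1$. For $k\ne0$,
\begin{align}\label{eq:occupied}
\Big|\sum_{c\in\mathcal C}w_c(k)\Big|\le|S_{\bz'}(k)|+|D(k)|+2=O(\sqrt d).
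\end{align}
Theorem~\ref{thm:construction} and Eqs.~\eqref{eq:q} and~\eqref{eq:few} also give
\[
d-O(d/\log d)\le|\mathcal C|\le d+O(\sqrt d).
\]

If $|\mathcal C|>d$, delete the $O(\sqrt d)$ surplus classes.

If $|\mathcal C|<d$, add $t=d-|\mathcal C|$ classes, sampled without replacement from the proper classes outside $\mathcal C$. There are at least $t$ of these, since $n\ge2d+1$. By Eqs.~\eqref{eq:proper} and~\eqref{eq:occupied}, the sum of $w_c(k)$ over all of them is $O(\sqrt d)$. The sum over the sample thus has mean $O(\sqrt d)$. With probability at least $1/2$ it lies within $\sqrt{2t\log(4n)}=O(\sqrt d)$ of its mean for every $k\ne0$.

We now have exactly $d$ proper classes. One element from each forms the required non-degenerate vector.
\end{proof}

\section{Proof of Theorem~\ref{thm:distance}}\label{app:3}

\begin{proof}
Let $k\ne0$. Since $n$ is prime, $|S_{\bz}(hk)|\le M(\bz)$ unless $n\mid h$, in which case $S_{\bz}(hk)=d$. The absolute values of the coefficients in Eqs.~\eqref{eq:T1} and~\eqref{eq:T2} sum to $1/4$ and $1/6$. Hence
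\[
\Big|\|\bx_k\|_{T_1}-\frac d4\Big|\le\frac14\Big(M(\bz)+\frac d{n^2}\Big),\qquad
\Big|\|\bx_k\|_{T_2}^2-\frac d{12}\Big|\le\frac16\Big(M(\bz)+\frac d{n^2}\Big).
\]
Take $\bz$ from Theorem~\ref{thm:main}(a). The first inequality is the claim for the $l_1$-norm. Dividing the second by $\|\bx_k\|_{T_2}+\sqrt{d/12}$ gives the claim for the $l_2$-norm. If $n\ge d^{1+\eta}$, use Theorem~\ref{thm:main}(b) with $\varepsilon=\min\{\frac12,\frac1A,\frac\eta{1+\eta}\}$ instead.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:4}

\begin{lemma}\label{lem:moment}
Let $1\le r\le d$, $n\ge(70d)^{r+1/2}$ and $\bz\in\Z_n^d$. Let $c_h\ge0$ satisfy $c_1=1$ and $\sum_{h\ge1}c_h\le\pi^2/6$. Then $F(k)=\sum_{h\ge1}c_hS_{\bz}(hk)$ satisfies
\[
\max_{k\ne0}F(k)>\frac{\sqrt{rd}}{2e}.
\]
\end{lemma}

\begin{proof}
Write $\mathbb E$ for the average over $k\in\Z_n$. The function $F$ is a combination of characters of $\Z_n$ with nonnegative coefficients, and these dominate the coefficients of $S_{\bz}$. So $\mathbb EF^{2r+1}\ge0$ and $\mathbb EF^{2r}\ge\mathbb ES_{\bz}^{2r}$.

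The number $\mathbb E(2S_{\bz})^{2r}$ counts the sequences of $2r$ signed indices for which the corresponding entries $\pm z_j$ sum to zero. We obtain such a sequence by choosing $r$ distinct indices and using each once with each sign. Therefore
\[
\sigma^{2r}:=\mathbb EF^{2r}\ge4^{-r}\binom dr(2r)!
\ge4^{-r}\Big(\frac dr\Big)^r\Big(\frac{2r}e\Big)^{2r}=\Big(\frac{rd}{e^2}\Big)^r.
\]
Also $\sigma\le F(0)\le\pi^2d/6$. It follows that $F(0)/\sigma\le(\pi^2e/6)\sqrt d<\sqrt{20d}$.

Suppose that $F(k)\le b:=\sigma/2$ for all $k\ne0$. Every real $y\le b$ satisfies $y^{2r}(y+b)\le2b^{2r+1}$. Treating $k=0$ separately, we get
\[
b\sigma^{2r}\le\mathbb E\big[F^{2r}(F+b)\big]\le2b^{2r+1}+\frac{3F(0)^{2r+1}}{2n}.
\]
Since $b\sigma^{2r}-2b^{2r+1}\ge\sigma^{2r+1}/4$, this implies
\[
n\le6\,(F(0)/\sigma)^{2r+1}<6\,(20d)^{r+1/2}<(70d)^{r+1/2},
\]
a contradiction. Hence $\max_{k\ne0}F(k)>\sigma/2\ge\sqrt{rd}/(2e)$.
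\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Taking $F=S_{\bz}$ in Lemma~\ref{lem:moment} gives the bound on $M(\bz)$, as $2e<6$.

Next take $c_h=h^{-2}$ for odd $h$ and $c_h=0$ for even $h$. By Eq.~\eqref{eq:T1}, some $k\ne0$ satisfies
\[
\frac d4-\|\bx_k\|_{T_1}>\frac{\sqrt{rd}}{\pi^2e}>\frac{\sqrt{rd}}{27}.
\]

For the $l_2$-norm, put $\phi(k)=d/12-\|\bx_k\|_{T_2}^2$. We remove the alternating signs in Eq.~\eqref{eq:T2} by the identity
\[
\sum_{j\ge0}2^{-j}\phi(2^jk)=\frac1{\pi^2}\sum_{h\ge1}\frac{S_{\bz}(hk)}{h^2}.
\]
To check it, let $2^a$ be the largest power of $2$ dividing $h$. The coefficient of $S_{\bz}(hk)$ on the left is $(2^a-\sum_{j<a}2^j)/(\pi^2h^2)=1/(\pi^2h^2)$, and all series converge absolutely.

Since $n$ is odd, $2^jk\ne0$ whenever $k\ne0$. The left side is then at most $2\max_{l\ne0}\phi(l)$. Lemma~\ref{lem:moment} with $c_h=h^{-2}$ gives
\[
\max_{l\ne0}\phi(l)>\frac{\sqrt{rd}}{4\pi^2e}>\frac{\sqrt{rd}}{108}.
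\]
For a maximizing $l$,
\[
\sqrt{\frac d{12}}-\|\bx_l\|_{T_2}\ge\frac{\phi(l)}{2\sqrt{d/12}}>\frac{\sqrt r}{63}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sphere}}\label{app:5}

\begin{proof}
The inner product of two distinct columns of $\boldsymbol V$ is either zero or, up to sign, the real or imaginary part of $\frac1m\sum_je^{2\pi ika_j/n}$ for some $k\ne0$.

Put $d=\lfloor m/2\rfloor\ge2$. Then $m\le d^3$, so $n\le d^{3A}$. Take $\bz$ from Theorem~\ref{thm:main}(a), and let $\Lambda=(\bz,-\bz)$, with one further entry if $m$ is odd. Then
\[
\mu(\boldsymbol V)\le\frac{2M(\bz)+1}m=O_A(m^{-1/2}).
\]
If $n\ge m^{1+\eta}$, take $\Lambda$ from Corollary~\ref{cor:salem} instead.
\end{proof}

\end{document}
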